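# Consistency and convergence rate of the nearest neighbor density estimator based on WOD random vectors: even and odd dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nearest neighbor density estimator for widely orthant dependent (WOD) random vectors in $\mathbb R^d$, $d\ge2$, where the two orthant inequalities are read coordinatewise. For a positive continuous density and $k_n=o(n)$ neighbors, we find the exact order of the worst-case probability of a small fixed error on a compact set. It depends on the parity of $d$. For instance, if $k_n=\lfloor n^\kappa\rfloor$ and the dominating coefficient $g(n)$ is a constant larger than one, the critical $\kappa$ for uniformly strong consistency on a cube is $3/4$ for even $d$ and $(3d-2)/(4d-2)$ for odd $d$. In contrast to the case $d=1$, no estimator is completely consistent for all WOD sequences with positive continuous densities, even when $g\equiv1$. For $\ln g(n)=o(n)$ we also find the minimax rates for Hölder densities, at a point and on a cube. At a point where a Lipschitz density is positive, the nearest neighbor estimator attains the minimax order with the maximum norm, but in general not with the Euclidean norm.

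*Mathematics subject classification (2020):* 62G07, 62G20, 60E15.

*Keywords and phrases:* WOD random vectors, nearest neighbor estimator, complete consistency, minimax rate.

## 1. Introduction

The nearest neighbor method is one of the oldest ways of estimating a multivariate density. Let $X_1,\dots,X_n$ be random vectors in $\mathbb R^d$ with a common unknown density $f$. Fix a norm, write $B(x,a)$ for its closed balls and $v$ for the volume of $B(0,1)$, and let $1\le k_n\le n$ be integers. The estimator of Loftsgaarden and Quesenberry [1] is

$$f_n(x)=\frac{k_n}{nv\,a_n(x)^d},\qquad a_n(x)=\min\{a:\ X_i\in B(x,a)\text{ for at least }k_n\text{ indices }i\le n\},\tag{1.1}$$

with $f_n(x)=\infty$ if $a_n(x)=0$.

For independent samples, Devroye and Wagner [2] proved uniformly strong consistency in every dimension when $f$ is uniformly continuous, $k_n/n\to0$ and $k_n/\ln n\to\infty$. Moore and Yackel [3] related $f_n$ to kernel estimators, and Zhao and Lai [4] studied its minimax optimality. Gao, Hou and Lin [5] showed that nearest neighbor radii keep their usual order under geometric mixing.

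For real-valued samples, Yang [6] treated negative association, Wang and Hu [7] wide orthant dependence, and Wang and Wu [8] $m$-extended negative dependence. The work closest to ours is that of Chen, Tang and Hao [9]. For real-valued WOD samples with a uniformly continuous density, they proved uniformly complete consistency when

$$k_n/n\to0,\qquad k_n^2/[n\ln(ng(n))]\to\infty.\tag{1.2}$$

They also obtained the rate $(\ln(ng(n))/n)^{1/4}$ at points where $f$ is positive and Lipschitz.

The estimator was designed for $\mathbb R^d$, whereas these results on WOD samples concern the line. We ask what becomes of them when $d\ge2$. We keep the definition of Wang, Wang and Gao [10] and read inequalities between vectors coordinatewise.

**DEFINITION 1.1.** Random vectors $X_1,\dots,X_n$ in $\mathbb R^d$ are *WOD with coefficient* $g\ge1$ if, for all $x_1,\dots,x_n\in\mathbb R^d$,

$$P(X_1>x_1,\dots,X_n>x_n)\le g\prod_{i=1}^nP(X_i>x_i)$$

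and

$$P(X_1\le x_1,\dots,X_n\le x_n)\le g\prod_{i=1}^nP(X_i\le x_i).$$

A sequence is WOD with dominating coefficients $g(n)$ if, for every $n$, its first $n$ terms are WOD with coefficient $g(n)$.

The case $g\equiv1$ is negative orthant dependence (NOD), and constant $g$ is extended negative dependence. Nothing is assumed about the dependence among the coordinates of one observation, so independent vectors are always NOD. Positive orthant dependence between vectors was studied by Chhetry, Sampson and Kimeldorf [11].

The answer differs from the one-dimensional theory for the following reason. On the line, the two inequalities control the two tails of the empirical distribution function. In $\mathbb R^d$, the survival function equals $(-1)^d$ times the distribution function, plus marginal terms. This identity is familiar from concordance orderings (see Joe [12]). For even $d$ the two inequalities therefore control the same tail. For odd $d$ they control opposite tails, but only up to the marginals of the even dimension $d-1$.

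We determine the consequences for density estimation. Theorems 3.1 and 3.2 give the worst-case error probability and the critical number of neighbors for positive continuous densities on compact sets. Theorem 3.3 shows that no estimator is completely consistent for all such densities. Theorems 3.4 and 3.5 give sharp rates under Hölder and Lipschitz conditions when $\ln g(n)=o(n)$. As in [9], observations are identically distributed, but stationarity is not assumed. Our lower bounds concern Definition 1.1, not smaller classes such as negatively associated vectors.

Throughout, $d\ge2$, $K\subset\mathbb R^d$ is compact and nonempty, and

$$m=2\lfloor d/2\rfloor.$$

For $S\subset\{1,\dots,d\}$, a subscript $S$ denotes projection on the coordinates in $S$. Let $N_K(h)$ be the maximum, over sets $S$ with $m$ elements, of the number of grid cubes $h(z+[0,1)^m)$, $z\in\mathbb Z^m$, that meet $K_S$. Thus $N_K(h)=1$ if $K$ is a point, and $N_K(h)\asymp h^{-m}$ as $h\to0$ if $K$ has interior points. Put

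$$\Psi(t;n,g)=\frac1{nt^2}+\frac1t\sqrt{\frac{\ln g}{n}},\qquad h_n=(k_n/n)^{1/d},$$

$$\pi_n=N_K(h_n)\,\Psi(k_n/n;n,g(n))=N_K(h_n)\left(\frac n{k_n^2}+\frac{\sqrt{n\ln g(n)}}{k_n}\right).\tag{1.3}$$

Let $\mathcal W_n(f,g)$ be the set of laws of $n$ vectors that are WOD with coefficient $g$ and have common density $f$. We write $\mu$ for the law with density $f$, $\mu_n$ for the empirical measure, and $\Delta=\mu_n-\mu$. An *orthant* is a set $\{y:y>x\}$ or $\{y:y\le x\}$, where the corner $x$ may have infinite coordinates.

For a function $u$, put $u(B)=\int_Bu$, $\|u\|_K=\sup_K|u|$ and $\partial u=\partial_1\cdots\partial_du$. The symbol $|\cdot|$ applied to a set denotes volume, or cardinality if the set is finite. The letters $C,c$ denote positive constants that may change from line to line. They never depend on $n$, on $g$ or on the joint law of the sample.

## 2. Preliminary lemmas

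The first four lemmas lead to the upper bounds. The first is the standard exponential bound.

**LEMMA 2.1.** *Under any law in $\mathcal W_n(f,g)$, for every orthant $O$ and $\lambda\ge0$,*

$$Ee^{\lambda\Delta(O)}\le ge^{\lambda^2/(8n)},\qquad E|\Delta(O)|\le3\sqrt{(1+\ln g)/n}.$$

*Proof.* By taking limits, Definition 1.1 extends to infinite corners, and hence to subfamilies of the sample. Expanding $\prod_i\{1+(e^{\lambda/n}-1)I(X_i\in O)\}$ gives

$$Ee^{\lambda\mu_n(O)}\le g\{1+(e^{\lambda/n}-1)\mu(O)\}^n.$$

Hoeffding's lemma [13] yields the first bound. Since $E\Delta(O)=0$, Jensen's inequality gives

$$E|\Delta(O)|=2E\Delta(O)^+\le\frac2\lambda\ln\big(2ge^{\lambda^2/(8n)}\big).$$

Take $\lambda=\sqrt{n(1+\ln g)}$. □

**LEMMA 2.2.** *Let $\{O_z\}$ be a measurable family of orthants, and let $\langle\cdot\rangle$ denote the average in $z$ with respect to a probability measure. Under any law in $\mathcal W_n(f,g)$, for $t>0$,*

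$$P(\langle\Delta(O_z)^+\rangle>t)\le2ge^{-2nt^2},\qquad P(\langle|\Delta(O_z)|\rangle>t)\le9\Psi(t;n,g).$$

*Proof.* Jensen's inequality and Lemma 2.1 give $E\exp(\lambda\langle\Delta(O_z)^+\rangle)\le2ge^{\lambda^2/(8n)}$. The choice $\lambda=4nt$ proves the first bound.

The second bound is trivial if $nt^2\le1$. If $\ln g\ge1$, it follows from Lemma 2.1 and Markov's inequality. In the remaining case, put $\lambda=\max\{1/t,\sqrt{n\ln g}\}\le\sqrt n$.

The function $\chi(y)=e^{-y}-1+y$ is convex and increasing on $[0,\infty)$, and $\chi(|y|)\le e^y-1-y$ for all real $y$. Since $E\Delta(O_z)=0$,

$$E\chi(\lambda\langle|\Delta(O_z)|\rangle)\le ge^{\lambda^2/(8n)}-1\le e^{9\lambda^2/(8n)}-1\le3\lambda^2/n.$$

As $\lambda t\ge1$, convexity gives $\chi(\lambda t)\ge\lambda t\chi(1)=\lambda t/e$. The probability is therefore at most $3e\lambda/(nt)\le9\Psi(t;n,g)$. □

Parity enters the upper bounds through the next lemma. We use the integration by parts underlying the Koksma–Hlawka inequality (see [14]): for $\Phi\in C_c^\infty(\mathbb R^d)$,

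$$\int\Phi\,d\Delta=(-1)^d\int\partial\Phi(z)\,\Delta(\{y\le z\})\,dz.\tag{2.1}$$

**LEMMA 2.3.** *For $\Phi\in C_c^\infty(\mathbb R^d)$ there is $C$ such that, for all $h,t>0$ and all laws in $\mathcal W_n(f,g)$,*

$$P\left(\sup_{x\in K}\left|\int\Phi\Big(\frac{y-x}h\Big)\Delta(dy)\right|>t\right)\le CN_K(h)\Psi(t;n,g).$$

*Proof.* Put $N=N_K(h)$ and

$$U(z)=\Delta(\{y\le z\}),\qquad \bar U(z)=\Delta(\{y>z\}),\qquad U_S(z)=\Delta(\{y:y_S\le z_S\}).$$

Let $\mathcal Q$ be the family of grid cubes of side $h$ in $\mathbb R^d$ that meet $K+h\operatorname{supp}\Phi$. By (2.1), the supremum in the lemma is at most $C\max_{Q\in\mathcal Q}\langle|U|\rangle_Q$, where $\langle\cdot\rangle_Q$ is the average over $Q$. Since $\Psi(ct;n,g)\asymp\Psi(t;n,g)$, it suffices to bound $P(\max_Q\langle|U|\rangle_Q>t)$.

For $|S|\le m$, the cubes of $\mathcal Q$ have at most $CN$ distinct projections $Q_S$. If $d$ is even, then $|\mathcal Q|\le CN$, and Lemma 2.2 with a union bound finishes the proof.

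Let $d$ be odd. Inclusion–exclusion gives $\bar U=-U+\sum_{0<|S|<d}(-1)^{|S|}U_S$. Hence

$$|U|\le U^++\bar U^++\sum_{0<|S|\le m}|U_S|.\tag{2.2}$$

There are $2^d$ terms on the right. Put $s=2^{-d}t$. We may assume $N\Psi(s;n,g)\le1$, and then $ns^2\ge\max\{N,\ln g\}$.

The average $\langle|U_S|\rangle_Q$ depends only on $Q_S$. By Lemma 2.2, it exceeds $s$ for some $Q$ with probability at most $CN\Psi(s;n,g)$.

A cube is determined by its projections on $\{1,\dots,d-1\}$ and on $\{d\}$, so $|\mathcal Q|\le CN^2$. The first two terms of (2.2) thus contribute a probability of at most

$$CN^2ge^{-2ns^2}\le CN^2e^{-ns^2}\le\frac{CN^2}{(ns^2)^2}\le\frac{CN}{ns^2}.\qquad\square$$

We pass to nearest neighbors in the manner of Moore and Yackel [3]. For $\tau>0$, let $B_n(x,\tau)$ be the ball with center $x$ and volume $k_n/(n\tau)$, and put $R_n(x,\tau)=\mu_n(B_n(x,\tau))/|B_n(x,\tau)|$. By (1.1),

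$$f_n(x)\ge\tau\iff n\mu_n(B_n(x,\tau))\ge k_n\iff R_n(x,\tau)\ge\tau.\tag{2.3}$$

**LEMMA 2.4.** *Let $f$ be continuous and $k_n/n\to0$.*

*(i) For $\tau,\eta>0$ and all large $n$, $P(\|R_n(\cdot,\tau)-f\|_K>\eta)\le C\pi_n$ uniformly over $\mathcal W_n(f,g(n))$.*

*(ii) For $\eta>0$ there is a finite set $\mathcal T\subset(0,\infty)$, independent of $n$, such that $\max_{\tau\in\mathcal T}\|R_n(\cdot,\tau)-f\|_K\le\eta$ implies $\|f_n-f\|_K\le2\eta$.*

*Proof.* (i) The statistic $R_n(\cdot,\tau)$ is a kernel estimator with bandwidth $h_n$, whose kernel is the uniform density on the centered ball of volume $1/\tau$. Enclose this kernel between $\Phi^-,\Phi^+\in C_c^\infty$ with $\|f\|_K\,|\int\Phi^\pm-1|\le\eta/3$. Uniformly in $x\in K$,

$$h_n^{-d}\int\Phi^\pm\Big(\frac{y-x}{h_n}\Big)\mu(dy)\to f(x)\int\Phi^\pm.$$

Now apply Lemma 2.3 to $\Phi^\pm$ with $t=\eta h_n^d/3$.

(ii) Let $\mathcal T$ consist of the positive multiples of $\eta$ not exceeding $\|f\|_K+2\eta$. Given $x\in K$, choose $\tau\in\mathcal T\cap(f(x)+\eta,f(x)+2\eta]$. Then (2.3) gives $f_n(x)<\tau$. If $f(x)\ge2\eta$, choose $\tau\in\mathcal T\cap(f(x)-2\eta,f(x)-\eta]$ to get $f_n(x)\ge\tau$. If $f(x)<2\eta$, the lower bound is trivial. □

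The lower bounds rest on a converse to Lemma 2.1: a random perturbation shared by the whole sample is compatible with WOD if it satisfies a one-sided exponential bound on orthants. The positive dependence it creates is offset by signs sampled without replacement, a classical source of negative dependence [15].

Let $\Gamma=[-M,M]^d$, $\Gamma_+=(M,M+1]^d$ and $\Gamma_-=-\Gamma_+$. Suppose that $f\ge\alpha>0$ on $[-M-1,M+1]^d$, and put $w=\alpha(I_{\Gamma_+}-I_{\Gamma_-})$. Let $\sigma_1,\dots,\sigma_n$ be drawn without replacement from $n$ copies of $+1$ and $n$ copies of $-1$.

**LEMMA 2.5.** *Let $u$ be a random function with finitely many possible values, independent of $\sigma$. Suppose that $u$ vanishes outside $\Gamma$, that $|u|\le\alpha$, $\int u=0$ and $Eu=0$, and that*

$$Ee^{\lambda u(O)}\le g\exp\{\alpha^4\lambda^2/(16n)\}\quad\text{for all orthants }O\text{ and all }\lambda\ge0.\tag{2.4}$$

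*Given $(\sigma,u)$, let $X_1,\dots,X_n$ be independent with densities $f+\sigma_iw+u$. Then their law belongs to $\mathcal W_n(f,g)$.*

*Proof.* Each $X_i$ has density $f$, since $E\sigma_i=0$ and $Eu=0$. For a set $T$ of $j$ indices,

$$P(\sigma_i=1\text{ for all }i\in T)=\prod_{l=0}^{j-1}\frac{n-l}{2n-l}\le2^{-j}\exp\left\{-\frac1{2n}\binom j2\right\}.\tag{2.5}$$

Let $O_1,\dots,O_n$ be upper orthants. Put $p_i=\mu(O_i)$, $w_i=w(O_i)$ and $q_i=p_i+u(O_i)$. Then $0\le w_i\le q_i\le1$.

Call $i$ *active* if $O_i$ meets $\Gamma$ but does not contain it, and let $s$ be the number of active indices. For inactive $i$ we have $q_i=p_i$. For active $i$, the orthant contains $\Gamma_+$ and misses $\Gamma_-$, so $w_i=\alpha$ and $p_i\ge\alpha$.

Write $q_i+\sigma_iw_i=(q_i-w_i)+2w_iI(\sigma_i=1)$, expand the product over $i$, and use (2.5). This gives

$$P(X_i\in O_i\text{ for all }i\mid u)\le\sum_T\prod_{i\notin T}(q_i-w_i)\prod_{i\in T}w_i\;e^{-\binom{|T|}2/(2n)}\le\Big(\prod_iq_i\Big)Ee^{-\binom V2/(2n)},\tag{2.6}$$

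where $V$ is binomial with parameters $s$ and $\alpha$. For the last step, note that the normalized weights describe a random set $T$ containing each $i$ independently with probability $w_i/q_i$. This probability is at least $\alpha$ for active $i$. (If some $q_i=0$, all terms vanish.)

If $s\le1$, then $E\prod q_i=\prod p_i$, and the required inequality follows. Let $s\ge2$ and $l=\lfloor s/2\rfloor$. We use Hoeffding's representation of a $U$-statistic [13]. The ratio $\binom V2/\binom s2$ is an average, over all choices of $l$ disjoint pairs, of means of $l$ independent Bernoulli$(\alpha^2)$ variables. With $t=\binom s2/(2nl)\le1/2$, Jensen's inequality gives

$$Ee^{-\binom V2/(2n)}\le\{1-\alpha^2(1-e^{-t})\}^l\le e^{-\alpha^2lt/2}\le e^{-\alpha^2s^2/(16n)}.$$

On the other hand, $q_i\le p_ie^{u(O_i)/p_i}$ for active $i$. Hölder's inequality and (2.4) yield

$$E\prod_iq_i\le\prod_ip_i\prod_{i\text{ active}}\big(Ee^{su(O_i)/p_i}\big)^{1/s}\le ge^{\alpha^2s^2/(16n)}\prod_ip_i.$$

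Substitution in (2.6) proves the upper orthant inequality. For lower orthants, interchange $\Gamma_+$ and $\Gamma_-$ and replace $\sigma$ by $-\sigma$. □

By the arithmetic–geometric mean inequality, (2.4) holds in particular if

$$u(O)\le\tfrac12\alpha^2\sqrt{\ln g/n}\quad\text{a.s. for every orthant }O.\tag{2.7}$$

We now choose the perturbation. Fix a nonnegative $\phi\in C_c^\infty((-2,2))$ with $\phi(t)=t+2$ on $[-1,1]$. For a set $S$ of $m$ coordinates, put

$$b(y)=\prod_{j\in S}\phi'(y_j)\prod_{j\notin S}\phi(y_j).$$

Then $\int b=0$, and $b\ge1$ on $[-1,1]^d$. The integral of $\phi'$ is $\phi(t)$ over $(-\infty,t]$ and $-\phi(t)$ over $(t,\infty)$. Since $m$ is even, every upper or lower orthant $O$ with corner $x$ satisfies

$$0\le b(O)\le C_0\,I\big(x_S\in(-2,2)^m\big),\tag{2.8}$$

where $C_0$ depends only on $\phi$ and $d$.

**LEMMA 2.6.** *Let $z_1,\dots,z_N$ have $S$-projections at mutual maximum-norm distance at least $4r$, and let $z_l+[-2r,2r]^d\subset\Gamma$. Let $0<A\le\alpha/\|b\|_\infty$, $b_l(y)=Ab((y-z_l)/r)$ and $b_0=0$. For $0<\rho\le1/2$, let $L$ take each value $1,\dots,N$ with probability $\rho/N$, and the value $0$ otherwise. Put*

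$$u=\frac\rho N\sum_{l=1}^Nb_l-b_L.$$

*There is $c_1=c_1(\alpha,d)>0$ such that $u$ satisfies the assumptions of Lemma 2.5 whenever*

$$\rho\le c_1N\Psi(Ar^d;n,g).$$

*Moreover, if $L=l\ge1$, then $u\le-A/2$ on $z_l+[-r,r]^d$.*

*Proof.* The $b_l$ have disjoint supports, so only (2.4) needs proof. Fix an orthant $O$ and put $Y=b_L(O)$, $p=\rho/N$ and $\delta=C_0Ar^d$. By (2.8), $0\le Y\le\delta$ and $P(Y\ne0)\le p$. Also $u(O)=EY-Y$. Using $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we get

$$u(O)\le p\delta,\qquad Ee^{\lambda u(O)}\le e^{\lambda^2p\delta^2/2}.$$

For small $c_1$, the assumption on $\rho$ implies that $p\delta\le\frac12\alpha^2\sqrt{\ln g/n}$ or that $p\delta^2\le\alpha^4/(8n)$. In the first case (2.7) holds, and in the second (2.4) holds directly. □

The points $z_l$ will be taken in $K$. Choose $S$ attaining $N_K(h)$, and sort the grid cubes meeting $K_S$ by their indices modulo $\lceil4\Lambda\rceil+1$. This shows that, for fixed $\Lambda>0$,

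$$K\text{ contains at least }cN_K(h)\text{ points whose }S\text{-projections are }4\Lambda h\text{-separated}.\tag{2.9}$$

**LEMMA 2.7.** *Let $f$ be positive and continuous, and let $k_n/n\to0$. There are $\varepsilon_0,\eta,c>0$ with the following property. For all large $n$, all $g\ge1$ and $n/2\le n'\le n$, one can construct a block of observations with law in $\mathcal W_{n'}(f,g)$ and an event $G$ such that*

$$P(G)\ge c\min\{1,N_K(h_n)\Psi(k_n/n;n,g)\},\qquad P(\|f_n-f\|_K>\varepsilon_0\mid G)\ge\eta.$$

*Here $f_n$ is computed from the block together with any $n-n'$ further vectors that have density $f$ and are independent of the construction.*

*Proof.* Choose $M$ with $K\subset[-M+1,M-1]^d$, and let $\alpha$ be the minimum of $f$ on $[-M-1,M+1]^d$. Put $A=\alpha/\|b\|_\infty$ and $\varepsilon_0=A/16$. Choose $\Lambda$ so that the centered ball of volume $2/\alpha$ lies in $[-\Lambda,\Lambda]^d$, and put $r=\Lambda h_n$.

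Take $z_1,\dots,z_N$ from (2.9) with $h=h_n$, and let

$$\rho=\min\{1/2,\ c_1N\Psi(Ar^d;n,g)\}.$$

Since $\Psi$ decreases in $n$, Lemmas 2.5 and 2.6 give a block of length $n'$. The event $G=\{L\ne0\}$ has probability $\rho$, which is of the required order.

Condition on $L=l\ge1$. Put $\tau=f(z_l)-\varepsilon_0\ge\alpha/2$ and $B=B_n(z_l,\tau)$, so that $B\subset z_l+[-r,r]^d$. On $B$ we have $u\le-8\varepsilon_0$, and also $f\le\tau+2\varepsilon_0$ for large $n$. The conditional expected number of observations in $B$ is thus at most

$$|B|\{n(\tau+2\varepsilon_0)-8\varepsilon_0n'\}\le k_n(1-2\varepsilon_0/\tau).$$

By Markov's inequality, this number is less than $k_n$ with conditional probability at least $\eta=2\varepsilon_0/\|f\|_K$. In that case $f_n(z_l)<f(z_l)-\varepsilon_0$ by (2.3). □

## 3. Main results and their proofs

We begin with the exact order of the error probability. The norm in (1.1) is arbitrary until Theorem 3.5.

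**THEOREM 3.1.** *Let $f$ be a continuous density, $k_n/n\to0$, and $g(n)\ge1$ arbitrary. For every $\varepsilon>0$ and all large $n$,*

$$\sup_{\mathcal W_n(f,g(n))}P(\|f_n-f\|_K>\varepsilon)\le C\min\{1,\pi_n\}.$$

*If $f$ is also positive, there is $\varepsilon_0>0$ such that, for each $0<\varepsilon\le\varepsilon_0$,*

$$\sup_{\mathcal W_n(f,g(n))}P(\|f_n-f\|_K>\varepsilon)\asymp\min\{1,\pi_n\},\qquad n\to\infty.$$

**REMARK 3.1.** On the line, the error probability at a point is at most $Cg(n)e^{-ck_n^2/n}$ by [9, (3.7)]. For $d\ge2$ its worst-case order is $n/k_n^2+\sqrt{n\ln g(n)}/k_n$, truncated at one. Uniformity over $K$ costs the factor $N_K(h_n)$. This factor measures $K$ itself when $d$ is even, and only its projections on the coordinate hyperplanes when $d$ is odd.

*Proof.* The upper bound follows from the two parts of Lemma 2.4 with $\eta=\varepsilon/2$. The lower bound is Lemma 2.7 with $n'=n$ and $g=g(n)$. □

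Next we consider a single infinite sequence. We call $k_n$ *regularly varying* if, for some $\kappa\in[0,1]$, $k_{\lfloor\lambda n\rfloor}/k_n\to\lambda^\kappa$ locally uniformly in $\lambda>0$.

**THEOREM 3.2.** *Let $f$ be a continuous density, $g(n)$ nondecreasing, and $k_n=o(n)$ regularly varying. Consider WOD sequences with density $f$ and dominating coefficients $g(n)$.*

*(i) If $\sum_n\pi_n/n<\infty$, then $\|f_n-f\|_K\to0$ a.s. for every such sequence.*

*(ii) If $f$ is positive and $g\equiv1$, the condition in (i) is also necessary for that conclusion.*

*(iii) If $f$ is positive and $\pi_n/\ln n\to\infty$, then for some such sequence $\|f_n-f\|_K$ does not tend to zero in probability.*

*Proof.* For large $n$ and $n\le n'\le2n$, we have $k_{n'}\asymp k_n$ and $N_K(h_{n'})\asymp N_K(h_n)$. Hence

$$\pi_{n'}\ge c\pi_n,\quad\text{and}\quad\pi_{n'}\asymp\pi_n\ \text{ if }g\equiv1.\tag{3.1}$$

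(i) We interpolate between geometric subsequences, as in Etemadi [16]. Fix $1<\theta<2$ and let $n_j=\lfloor\theta^j\rfloor$. By (3.1), $\sum_j\pi_{n_j}<\infty$. Lemma 2.4(i) and the Borel–Cantelli lemma give $\|R_{n_j}(\cdot,\tau)-f\|_K\to0$ a.s. for each $\tau>0$.

For large $j$, both $n$ and $k_n/n$ vary by a factor of at most $\theta^2$ over $n_j\le n\le n_{j+1}$. The number of observations in a ball increases with the ball and with the sample. Therefore, for these $n$,

$$\theta^{-6}R_{n_j}(x,\theta^2\tau)\le R_n(x,\tau)\le\theta^6R_{n_{j+1}}(x,\theta^{-2}\tau).$$

Letting $\theta\downarrow1$ along a sequence, we get $\|R_n(\cdot,\tau)-f\|_K\to0$ a.s. for each $\tau$. Lemma 2.4(ii) proves (i).

For (ii) and (iii), begin with $2^{j_0}$ independent observations from $f$, where $j_0$ is large. For each $j>j_0$, fill the positions $2^{j-1}<i\le2^j$ with an independent block from Lemma 2.7, taking $n=2^j$, $n'=2^{j-1}$ and the coefficient

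$$g_j=g(2^{j-1})^{1/(2j^2)}.$$

The coefficients of independent blocks multiply, and $\prod_{i\le j}g_i\le g(2^{j-1})$. The sequence is therefore WOD with coefficients $g(n)$. Let $G_j$ be the event attached to block $j$, and put $E_j=G_j\cap\{\|f_{2^j}-f\|_K>\varepsilon_0\}$. The $G_j$ are independent, and $P(E_j)\ge\eta P(G_j)$.

(ii) Suppose $g\equiv1$ and $\sum\pi_n/n=\infty$. By (3.1), $\sum_j\min\{1,\pi_{2^j}\}=\infty$, so $\sum_jP(E_j)=\infty$. For $i\ne j$,

$$P(E_i\cap E_j)\le P(G_i)P(G_j)\le\eta^{-2}P(E_i)P(E_j).$$

By the Kochen–Stone lemma [17], these two properties imply $P(E_j\text{ infinitely often})\ge\eta^2>0$.

(iii) Here $P(G_j)\ge c\min\{1,\pi_{2^{j-1}}/j\}$, so $P(E_j)$ stays bounded away from zero. □

**COROLLARY 3.1.** *Let $f$ be positive and continuous, let $K$ have interior points, and let $k_n=\lfloor n^\kappa\rfloor$ with $0<\kappa<1$. For nondecreasing $g$, put*

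$$\kappa_*=\begin{cases}1-\dfrac d{2d+m},&\text{if }g\equiv1,\\[3mm]1-\dfrac{(1-t)d}{2d+2m},&\text{if }\ln g(n)=n^{t+o(1)}\text{ with }0\le t<1.\end{cases}$$

*If $\kappa>\kappa_*$, then $\|f_n-f\|_K\to0$ a.s. for every WOD sequence with density $f$ and coefficients $g(n)$. If $\kappa<\kappa_*$, then even convergence in probability fails for some such sequence.*

*Proof.* We have $N_K(h_n)\asymp n^{(1-\kappa)m/d}$. Thus $\pi_n=n^{\gamma+o(1)}$, where $\gamma$ has the sign of $\kappa_*-\kappa$. Apply Theorem 3.2. □

**REMARK 3.2.** Formally setting $d=1$ and $m=0$ gives the exponents $1/2$ and $(1+t)/2$ of condition (1.2). In higher dimensions the critical exponent is larger, and it is not monotone in $d$:

| | $d=2$ | $d=3$ | $d=4$ | $d=5$ |
|---|---|---|---|---|
| $g\equiv1$ | $2/3$ | $5/8$ | $2/3$ | $9/14$ |
| $g$ a constant $>1$, or $g(n)=n^\delta$ with $\delta>0$ | $3/4$ | $7/10$ | $3/4$ | $13/18$ |

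Condition (1.2) treats all bounded $g$ alike. Here the exponent jumps as soon as the constant $g$ exceeds one.

Strong consistency thus survives when there are enough neighbors. The next theorem shows that complete consistency does not, whatever estimator is used.

**THEOREM 3.3.** *Let $f$ be a positive continuous density and $x\in\mathbb R^d$. Let $T_n=T_n(X_1,\dots,X_n)$ be estimators such that $T_n\to\tilde f(x)$ in probability under independent sampling from every positive density $\tilde f$ with $\tilde f-f\in C_c^\infty$. Then there are $\varepsilon>0$ and an NOD sequence with density $f$ such that*

$$\sum_{n=1}^\infty P(|T_n-f(x)|>\varepsilon)=\infty.$$

*Proof.* Choose $M$ with $x+[-2,2]^d\subset\Gamma$, and let $\alpha$ be the minimum of $f$ on $[-M-1,M+1]^d$. Put $A_0=\alpha/(2\|b\|_\infty)$, $\varepsilon=A_0/2$ and $\tilde f=f-A_0b(\cdot-x)$. Then $\tilde f$ is a positive density and $\tilde f(x)\le f(x)-2\varepsilon$.

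For any length $n$, apply Lemmas 2.5 and 2.6 with

$$N=r=g=1,\qquad z_1=x,\qquad\rho=c_2/n,\qquad A=A_0/(1-\rho),$$

where $c_2=\min\{1/2,c_1/(4A_0^2)\}$. We obtain an NOD block with density $f$ in which $f+u=\tilde f$ on $\{L=1\}$.

Each value of $(\sigma_1,\dots,\sigma_n)$ has probability at most $\binom n{\lfloor n/2\rfloor}/\binom{2n}n\le2\cdot2^{-n}$. Independent fair signs would produce an independent sample from $\tilde f$. Hence, given $L=1$, the joint density of the block is at most $2\prod_i\tilde f(x_i)$.

We concatenate independent blocks of this kind, choosing their lengths inductively. Suppose that $s$ observations have been constructed. Let $\tilde E$ refer to independent sampling from $\tilde f$, and let $Z$ be the likelihood ratio of these $s$ observations with respect to such sampling. If the next block has length $n$, then for $s<l\le s+n$,

$$P(|T_l-\tilde f(x)|\ge\varepsilon\mid L=1)\le2\tilde E\big[Z\,I(|T_l-\tilde f(x)|\ge\varepsilon)\big].$$

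The right side does not depend on $n$ and tends to zero as $l\to\infty$. Choose $l_0>s$ so that it is at most $1/2$ for $l\ge l_0$, and take $n=2l_0$. Then

$$\sum_{l=l_0}^{s+n}P(|T_l-f(x)|>\varepsilon)\ge\frac n2\cdot\frac{c_2}n\cdot\frac12=\frac{c_2}4.$$

Every block contributes this amount, so the series diverges. □

We turn to convergence rates. For $\beta,H>0$, let $\ell=\lceil\beta\rceil-1$. Let $\Sigma(\beta,H)$ be the class of densities on $\mathbb R^d$ whose partial derivatives of orders $0,\dots,\ell$ are bounded by $H$, those of order $\ell$ being Hölder continuous with exponent $\beta-\ell$ and constant $H$.

**THEOREM 3.4.** *Suppose that $\ln g(n)=o(n)$ and that $N_K(h)\asymp h^{-\nu}$ as $h\to0$. (Thus $\nu=0$ for a point and $\nu=m$ for a cube.) Put*

$$r_n=\max\left\{n^{-\beta/(2\beta+2d+\nu)},\ \Big(\frac{\ln g(n)}n\Big)^{\beta/(2\beta+2d+2\nu)}\right\}.$$

*For all large $n$, a suitable kernel estimator $\hat f_n$ satisfies*

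$$\sup_{f\in\Sigma(\beta,H)}\ \sup_{\mathcal W_n(f,g(n))}P(\|\hat f_n-f\|_K>Dr_n)\le C/D\quad\text{for all }D>0,$$

*whereas every estimator $\hat f_n$ satisfies*

$$\sup_{f\in\Sigma(\beta,H)}\ \sup_{\mathcal W_n(f,g(n))}P(\|\hat f_n-f\|_K\ge cr_n)\ge c.$$

**REMARK 3.3.** For independent samples the pointwise rate is $n^{-\beta/(2\beta+d)}$ (Stone [18]), and uniformity costs only a logarithm. Here it costs a power of $n$. For Lipschitz densities and constant $g>1$, the rates on a cube are $n^{-1/10}$, $n^{-1/12}$, $n^{-1/18}$ and $n^{-1/20}$ for $d=2,3,4,5$.

*Proof.* Put $h=r_n^{1/\beta}$, so that $h\to0$ and

$$1\le h^{-\nu}\Psi(h^{\beta+d};n,g(n))\le2.\tag{3.2}$$

Take a kernel in $C_c^\infty$ with integral one and vanishing moments of orders $1,\dots,\ell$. By Taylor's formula, the kernel estimator with bandwidth $h$ has bias at most $C_1h^\beta$. For $D\ge2\max\{C_1,1\}$, the upper bound follows from (3.2) and Lemma 2.3 with $t=Dh^{\beta+d}/2$. Smaller $D$ are covered by enlarging $C$.

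For the lower bound, fix a normal density $f^{(0)}\in\Sigma(\beta,H/2)$. Choose $M,\alpha$ with $K\subset[-M+1,M-1]^d$ and $f^{(0)}\ge2\alpha$ on $[-M-1,M+1]^d$. Apply Lemma 2.6 with $N\ge ch^{-\nu}$ points from (2.9), and with

$$r=h,\qquad A=c_3h^\beta,\qquad\rho=\min\{1/2,\ c_1N\Psi(Ah^d;n,g(n))\}.$$

By (3.2), $\rho$ is bounded away from zero. Let $P\in\mathcal W_n(f^{(0)},g(n))$ be the resulting law. For $1\le l\le N$, let $P_l$ be its conditional law given $L=l$, and let $f^{(l)}$ be the value of $f^{(0)}+u$ on that event.

As in the usual bump construction [19], the disjoint supports ensure that $f^{(l)}\in\Sigma(\beta,H)$ if the constant $c_3$ is small. Also $f^{(l)}\ge\alpha$ on $[-M-1,M+1]^d$. Lemma 2.5, with density $f^{(l)}$ and zero perturbation, shows that $P_l\in\mathcal W_n(f^{(l)},1)$. Finally,

$$P\ge\frac\rho N\sum_{l=1}^NP_l,\qquad|f^{(l)}(z_l)-f^{(0)}(z_l)|\ge A/2.$$

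Let $G=\{\max_l|\hat f_n(z_l)-f^{(0)}(z_l)|\ge A/4\}$. If $P_l(G)\ge1/2$ for all $l$, then $P(G)\ge\rho/2$. Otherwise $P_l(G^c)>1/2$ for some $l$, and on $G^c$ we have $|\hat f_n(z_l)-f^{(l)}(z_l)|\ge A/4$. Either case proves the claim. □

Our last result is the multivariate counterpart of the pointwise rate in [9, Corollary 3.1]. The exponent now depends on the norm used to find the neighbors.

**THEOREM 3.5.** *Suppose that $e_n=\sqrt{(1+\ln g(n))/n}\to0$. Put $\delta_n=e_n^{1/(d+1)}$ if (1.1) uses the maximum norm, and $\delta_n=e_n^{1/(2d)}$ if it uses the Euclidean norm.*

*(i) If $f$ is Lipschitz, $f(x)>0$ and $k_n=\lfloor n\delta_n^d\rfloor$, then for all $D>0$,*

$$\limsup_{n\to\infty}\ \sup_{\mathcal W_n(f,g(n))}P(|f_n(x)-f(x)|>D\delta_n)\le C/D.$$

*(ii) For the Euclidean norm and the density $f(y)=f(0)e^{-\|y\|}$, there is $c>0$ such that, for all large $n$ and every $1\le k_n\le n$,*

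$$\sup_{\mathcal W_n(f,g(n))}P(|f_n(0)-f(0)|>c\delta_n)\ge1/8.$$

**REMARK 3.4.** For the maximum norm, $\delta_n$ has the minimax order of Theorem 3.4 with $\beta=1$ and $\nu=0$. For bounded $g$ this is $n^{-1/(2d+2)}$, while Euclidean balls can guarantee only $n^{-1/(4d)}$. Both expressions reduce to $n^{-1/4}$ at $d=1$. The loss has the same origin as the exponent $1/d$ in the comparison of isotropic and ordinary discrepancy [14].

*Proof.* (i) Let $f(x)/2\le\tau\le2f(x)$ and $B=B_n(x,\tau)$. Its radius $a$ is of order $\delta_n$. We claim that

$$E|\Delta(B)|\le C\delta_n^{d+1}.\tag{3.3}$$

For the maximum norm, $\Delta(B)$ is a.s. a signed sum of the values of $\Delta$ on $2^d$ orthants. Lemma 2.1 then gives (3.3).

For the Euclidean norm, put $s=e_n^{1/d}=\delta_n^2$. Convolve the indicators of $B(x,a\pm s)$ with a standard mollifier supported in $B(0,s)$. This gives $\Phi^-\le I_B\le\Phi^+$ with $|\partial\Phi^\pm|\le Cs^{-d}$. The functions $\Phi^+-\Phi^-$ and $\partial\Phi^\pm$ vanish outside a shell of volume at most $Ca^{d-1}s$. By (2.1) and Lemma 2.1,

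$$E|\Delta(B)|\le Ca^{d-1}s(1+s^{-d}e_n)\le C\delta_n^{d+1}.$$

From (3.3) and the Lipschitz condition, $E|R_n(x,\tau)-f(x)|\le C\delta_n$ uniformly in these $\tau$. Now use (2.3) and Markov's inequality with $\tau=f(x)\pm D\delta_n$.

(ii) Put $\tau=f(0)-c\delta_n$, with $c$ to be chosen, and write $B=B_n(0,\tau)=B(0,a)$. The radius $a$ is bounded uniformly in $k_n$ and in large $n$.

We use the theorem of Greenberg and Mohri [20]: a binomial$(n,q)$ variable with $q>1/n$ is at least its mean with probability greater than $1/4$. Apply it to the number of observations outside $B$. Together with (2.3), it shows that

$$P(f_n(0)<\tau)>1/4\tag{3.4}$$

whenever the number of observations in $B$ is binomial$(n,p)$ with $p<\tau|B|$ and $p<1-1/n$.

*Case $a\ge\delta_n$.* The average of $f$ over $B$ is at most $f(0)-c'\delta_n$ for some $c'>0$, and $\mu(B)$ is bounded away from one. If $c<c'$, then (3.4) applies to an independent sample.

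*Case $a<\delta_n$.* Take a nonnegative $\omega\in C_c^\infty((-1,1)^d)$ with $\omega(0)>0$, and put $\Phi(y)=(y_1+\dots+y_d)^{d-1}\omega(y)$. Let $J$ be the density of the image of $\omega(y)\,dy$ under $y\mapsto\sum y_j$. Under this map, $\Phi$ becomes $t^{d-1}J(t)$ and each $\partial_j$ becomes $d/dt$. Therefore

$$\int_{\{\sum y_j\le0\}}\partial\Phi=(d-1)!\,J(0)>0.$$

For $\|z\|=a$, the condition $z+sy\in B$ reads $2(z/a)\cdot y+(s/a)\|y\|^2\le0$. By dominated convergence there is $\eta>0$, depending only on $\Phi$, such that

$$\int_B(\partial\Phi)\Big(\frac{y-z}s\Big)dy\ge\eta s^d\quad\text{if }\|z\|=a,\ \ \|z/a-d^{-1/2}(1,\dots,1)\|\le\eta,\ \ s\le\eta a.$$

Let $s=\min\{\eta a,\delta_n^2\}$, so that $s/a\ge\delta_n$ for large $n$. The spherical cap just described contains a set of points $z_l$, at mutual maximum-norm distance at least $2s$, whose cardinality is at least a constant times $(a/s)^{d-1}$. Put

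$$u_0(y)=A\sum_l(\partial\Phi)\Big(\frac{y-z_l}s\Big).$$

Take $M=1$ and $\alpha=\min_{[-2,2]^d}f$, and choose the constant $A>0$ so that $A\|\partial\Phi\|_\infty\le\alpha$ and $A\|\Phi\|_\infty\le\alpha^2/4$. For large $n$, $u_0$ is supported in $\Gamma$, with $|u_0|\le\alpha$ and $\int u_0=0$. For an orthant $O$ with corner $z$,

$$|u_0(O)|=As^d\Big|\sum_l\Phi\Big(\frac{z-z_l}s\Big)\Big|\le\alpha^2e_n/4.$$

Let $u=\xi u_0$, where $\xi$ is a fair sign. If $\ln g(n)\ge1$, then (2.7) holds. Otherwise (2.4) follows from $\cosh y\le e^{y^2/2}$. Lemma 2.5 therefore gives a law in $\mathcal W_n(f,g(n))$.

Given $\xi=-1$, the number of observations in $B$ is binomial$(n,p)$, where

$$p=\int_B(f-u_0)\le|B|\,(f(0)-c''s/a)\le|B|\,(f(0)-c''\delta_n)$$

for some $c''>0$. In particular, $p\to0$. If $c<\min\{c',c''\}$, then (3.4) holds conditionally on $\xi=-1$. Hence $P(f_n(0)<\tau)\ge1/8$. □
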